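# Spectral physics-informed networks for the Burgers equation: the exact exponent and the optimal number of neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral physics-informed network represents a solution by $N$ Fourier modes whose coefficients come from a network of time. For the viscous Burgers equation, Toscano, Chai and Karniadakis proved that some tanh network attains error $Ce^{-\beta N}$. Their exponent depends on an assumed strip of analyticity, and they give no bound on the size of the network. We determine both quantities. The best exponent is $\pi$ times the least distance from the real axis to a pole of the solution. For all but countably many horizons, its ratio to the viscosity $\nu$ tends to $2\pi^2/\Delta$, where $\Delta$ is the largest inviscid jump. Accuracy $\varepsilon$ is attained with $O(\nu^{-1}\log(1/\varepsilon))$ neurons. The order in $\varepsilon$ is optimal for every nonzero datum, and the joint order in $\nu$ and $\varepsilon$ is optimal when a shock moves. The lower bounds hold for every depth and activation.

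## 1. Introduction

An exponential rate in the number of modes is useful only if the network that supplies the modes stays small. In their study of agent-designed numerical methods, Toscano, Chai and Karniadakis [1] introduced a spectral version of the physics-informed networks of [2] for the periodic Burgers equation. Their theorem *Exponential accuracy of the spectral-PINN reconstruction* gives error $Ce^{-\pi\rho N}$ with two hidden layers, where $\rho$ is the half-width of a strip in which the solution is assumed to be bounded and analytic. The theorem does not estimate $\rho$ and, as its authors point out, provides no cost. Its proof uses a second-order estimate from [3], which leads to a width exponential in $N$.

Existing results do not settle either question. Tanh networks converge exponentially for analytic functions [3–5], but analytic data need not give analyticity in time at $t=0$, even for the heat equation [6]. The Cole–Hopf formula [7,8] has been used to obtain rates for operator networks [9], which is a different approximation problem. The relation between complex poles and Fourier decay is classical, and the poles have been studied in detail for particular data [10–13]. A traveling wave with jump $\Delta$ has its nearest pole at height $2\pi\nu/\Delta$, and Lejard [14] showed that perturbations recover nearly this strip at large times. Lower bounds for linear approximation of transported discontinuities are algebraic [15,16] and do not describe the exponential regime at positive viscosity.

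Here we obtain the exact exponent, its small-viscosity limit for general analytic data, and matching upper and lower bounds on the number of neurons. The upper bound runs Newton's method for the Cole–Hopf logarithm on successively finer grids, following the precision-doubling idea of fast arithmetic [17]. The lower bounds start from the observation, used for DeepONets in [18], that a final linear layer confines the output to a finite-dimensional space. We then use a moving pole to bound the distance of the solution from every such space.

## 2. Results

### 2.1. The strongest shock determines the exponent

Let $u_0\not\equiv0$ be odd, two-periodic and real-analytic. Let $u$ be the classical periodic solution of
$$u_t+uu_x=\nu u_{xx},\qquad u(0,\cdot)=u_0,\qquad 0\le t\le T .$$
Write $\Omega=[-1,1]$ and $e_k(x)=\sin k\pi x$, and let $\Pi_N$ be the orthogonal projection onto $e_1,\dots,e_N$. The norms of $L^2(\Omega)$ and $L^2((0,T)\times\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_T$. As in [1], a multilayer perceptron $f:[0,T]\to\mathbb R^N$ with an affine output layer defines
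$$\hat u(t,x)=\sum_{k=1}^N\bigl(\langle u_0,e_k\rangle+t f_k(t)\bigr)e_k(x).$$
With $\tau_N=\|u-\Pi_Nu\|_T$, orthogonality gives
$$\|\hat u-u\|_T^2=\tau_N^2+\|\hat u-\Pi_Nu\|_T^2. \tag{1}$$
Throughout, $0<\nu\le\nu_0$ for an arbitrary fixed $\nu_0$. Positive constants $C,c$ depend only on $u_0,T,\nu_0$, while $C_\nu,c_\nu$ may also depend on $\nu$.

For $t>0$, the function $u(t,\cdot)$ is meromorphic. Let $\rho(t)$ be the distance from its poles to the real axis, and put
$$\beta_*=\pi\inf_{0<t\le T}\rho(t).$$

The inviscid solution is described by the Hopf–Lax functional [8],
$$H_{t,x}(y)=F(y)+\frac{(x-y)^2}{2t},\qquad F(y)=\int_0^yu_0 .$$
Let $M(t,x)$ be its set of minimizers, with $M(0,x)=\{x\}$. For $t>0$, each minimizer satisfies $u_0(y)=(x-y)/t$, and the jump at $(t,x)$ is $\Delta(t,x)=\operatorname{diam}M(t,x)/t$. Let $\Delta_T$ and $\Delta_T^-$ be the suprema of the jumps over $t\le T$ and $t<T$. By monotonicity in $T$, they agree for all but countably many $T$.

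**Theorem 1 (Exact exponent).**

(a) We have $0<\beta_*<\infty$ and $\lim_{N\to\infty}N^{-1}\log(1/\tau_N)=\beta_*$. Moreover, $\tau_N\le Ce^{-c\nu N}$.

(b) With the convention $1/0=\infty$,
$$\frac{2\pi^2}{\Delta_T}\le\liminf_{\nu\to0}\frac{\beta_*}{\nu}\le\limsup_{\nu\to0}\frac{\beta_*}{\nu}\le\frac{2\pi^2}{\Delta_T^-}.$$

(c) For $u_0=-\sin\pi x$, we have $\beta_*\ge\operatorname{arsinh}(\pi^2\nu)$ for all $\nu$ and $T$. If $T\ge1/2$, then $\beta_*/\nu\to\pi^2$ as $\nu\to0$.

At $\nu=1/100$, the bound in (c) is $0.0985$. For comparison, the trained relative errors in [1] fall from $4.758\times10^{-2}$ at $N=16$ to $6.796\times10^{-7}$ at $N=128$, an average exponent of $0.0996$.

### 2.2. A linear number of neurons attains the exponent

**Theorem 2 (Upper bounds).** For all integers $n,N\ge1$, the estimate
$$\sup_{0\le t\le T}\|\hat u(t)-\Pi_Nu(t)\|\le e^{-n}$$
is attained by each of the following:

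(a) a tanh network with at most $Cn/\nu$ hidden neurons in total, in at most $C\log(2n)$ layers;

(b) a tanh network with one hidden layer of at most $C_\nu n\log(2n)$ neurons.

Take $n=\lceil(\beta_*+1)N\rceil$ at fixed $\nu$. By (1), the error is then $(1+o(1))\tau_N$, which is asymptotically the best possible with $N$ modes. It costs $O(N)$ neurons, or $O(N\log N)$ neurons in a single hidden layer. Taking instead $n=\lceil\nu N\rceil$ for $N\ge1/\nu$ gives error $Ce^{-c\nu N}$ with $CN$ neurons, with all constants independent of $\nu$.

### 2.3. No depth or activation improves this order

We say that $u_0$ has a *moving shock* if, for some $0<t_0\le T$ and some $x_0$, the set $M(t_0,x_0)$ consists of exactly two points $y_-<y_+$ and $u_0(y_-)+u_0(y_+)\ne0$.

An example is $u_0=\sin2\pi x+\alpha\sin\pi x$ with small $\alpha\ne0$ and $T\ge1/4$. At $\alpha=0$, the set $M(1/4,1/2)=\{1/4,3/4\}$ consists of two nondegenerate minima. The implicit function theorem continues them to equal minima at a nearby $x_0$, with $u_0(y_-)+u_0(y_+)=\sqrt2\,\alpha+O(\alpha^2)$.

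**Theorem 3 (Lower bounds).** Let $N$ be arbitrary, and let $f$ have any depth, activation and weights, with $m$ neurons in its last hidden layer.

(a) We have $\|\hat u-u\|_T\ge c_\nu e^{-C_\nu m}$.

(b) If $u_0$ has a moving shock, there is $\nu_1=\nu_1(u_0,T)>0$ such that $\|\hat u-u\|_T\ge\nu^Ce^{-C\nu m}$ for all $\nu\le\nu_1$.

Let $N(\varepsilon,\nu)$ be the least number of modes, and $S(\varepsilon,\nu)$ the least total number of hidden tanh neurons, with which $\|\hat u-u\|_T\le\varepsilon$ is possible. The three theorems and (1) give the following.

**Corollary 4 (Optimal cost).** At fixed $\nu$, as $\varepsilon\to0$,
$$N(\varepsilon,\nu)\sim\beta_*^{-1}\log(1/\varepsilon),\qquad S(\varepsilon,\nu)\asymp\log(1/\varepsilon).$$
If $u_0$ has a moving shock, then for $\nu\le\nu_1$ and $\varepsilon\le\nu^{C}$,
$$\frac c\nu\log\frac1\varepsilon\le S(\varepsilon,\nu)\le\frac C\nu\log\frac1\varepsilon .$$

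## 3. Discussion

The results replace the existence statement of [1] by a two-sided cost estimate, under the same hypotheses on the datum. The strip of analyticity assumed there is derived here. The proof of Theorem 3 also gives lower bounds for the Kolmogorov widths of a single Burgers trajectory, and hence for any linear reduced basis.

Several questions remain. The number of neurons is optimal at logarithmic depth, whereas the one-layer bound exceeds the lower bound by a logarithmic factor. When all shocks are stationary, as for $-\sin\pi x$, we determine the optimal order in $\varepsilon$ but not in $\nu$. We count neurons and do not bound the weights. As in [1], the theorems concern attainable accuracy and do not assert that training finds these networks. Unlike the proof in [1], ours have not been machine-checked.

## 4. Methods

### 4.1. The Cole–Hopf representation

Choose $r,U>0$ so that $u_0$ is holomorphic and $|u_0|\le U$ on $|\operatorname{Im}z|\le r$. The classical solution is unique, and the Cole–Hopf formula [7,8] gives
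$$u=-2\nu\frac{\varphi_x}{\varphi},\qquad \varphi(t,z)=\sum_{k\ge0}c_ke^{-\lambda_kt}\cos k\pi z,\qquad\lambda_k=\nu\pi^2k^2,$$
where $\varphi$ solves $\varphi_t=\nu\varphi_{xx}$ with datum $\varphi_0=e^{-F/(2\nu)}$. For $t>0$, the function $\varphi(t,\cdot)$ is entire, and its zeros are the poles of $u(t,\cdot)$. A contour shift and the maximum principle give
$$|c_k|\le2e^{C/\nu-\pi rk},\qquad e^{-C/\nu}\le\varphi(t,x)\le e^{C/\nu}\quad(x\in\mathbb R). \tag{2}$$
Write $\psi=\log\varphi$, and let $\varphi_{\le J}$ be the series for $\varphi$ restricted to $k\le J$.

Let $\mu_{t,x}$ be the probability measure with density proportional to $e^{-H_{t,x}/(2\nu)}$, with $\mu_{0,x}=\delta_x$. The heat-kernel formula shows that, for real $x$ and $|2\nu\zeta|\le r$,
$$Z_{t,x}(\zeta):=\frac{\varphi(t,x+2\nu\zeta)}{\varphi(t,x)}=\int\exp\Bigl(-\int_0^\zeta u_0(y+2\nu s)\,ds\Bigr)d\mu_{t,x}(y). \tag{3}$$
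In particular, $u(t,x+2\nu\zeta)=-Z_{t,x}'(\zeta)/Z_{t,x}(\zeta)$. Comparing $\mu_{t,x}$ with the Gaussian of variance $2\nu t$ gives
$$\mu_{t,x}\{|y-x|>\delta\}\le2\exp\Bigl(\frac{\operatorname{osc}F-\delta^2/(2t)}{2\nu}\Bigr). \tag{4}$$

**Lemma 5 (Uniform regularity).** There is $c_0>0$, independent of $\nu$, such that $\varphi\ne0$ and $|u|\le3U$ for $|\operatorname{Im}z|\le c_0\nu$ and $0\le t\le T$. On the real line, for integers $p\ge1$,
$$\|\partial_x^p\psi\|_\infty\le(Cp/\nu)^p,\qquad\|\psi_t\|_\infty\le C/\nu,\qquad\|u(t)-u_0\|_\infty\le C\sqrt t .$$

*Proof.* For $|\zeta|\le\min\{1/(3U),r/(2\nu_0)\}$, formula (3) gives $|Z-1|\le e^{1/3}-1$ and $|Z'|\le Ue^{1/3}$. This proves the first assertion. Cauchy's estimates applied to $\psi_x=-u/(2\nu)$ bound the spatial derivatives, and $\psi_t=\nu(\psi_{xx}+\psi_x^2)$ bounds the time derivative. Finally, $u(t,x)=\int u_0\,d\mu_{t,x}$. Integrating (4) over $\delta\ge(4t\operatorname{osc}F)^{1/2}$ gives $\int|y-x|\,d\mu_{t,x}\le C\sqrt t$. ∎

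**Lemma 6 (Inviscid limits).** Suppose $\nu_j\to0$ and $(t_j,x_j)\to(t,x)$ in $[0,T]\times\mathbb R$. Along a subsequence, $\mu_{t_j,x_j}$ converges weakly to a probability measure $\mu$ carried by $M(t,x)$, and
$$Z_{t_j,x_j}(\zeta)\to Z_\mu(\zeta):=\int e^{-\zeta u_0(y)}\,d\mu(y)$$
locally uniformly in $\mathbb C$.

*Proof.* Estimate (4) gives tightness and settles the case $t=0$. For $t>0$, the functions $H_{t_j,x_j}$ converge locally uniformly. On a compact set disjoint from $M(t,x)$, they eventually exceed their values on a small interval around a minimizer by a fixed positive amount. The mass of that compact set therefore tends to zero. The integrand in (3) tends to $e^{-\zeta u_0(y)}$ uniformly in $y$ and locally uniformly in $\zeta$. ∎

We also use the ordering of minimizers:
$$x<x'\quad\Longrightarrow\quad\max M(t,x)\le\min M(t,x'). \tag{5}$$
It holds because $H_{t,x'}-H_{t,x}$ is strictly decreasing.

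### 4.2. Proof of Theorem 1

*Stage one: poles exist.* For $t>0$, the heat kernel gives
$$|\varphi(t,x+iy)|\le e^{y^2/(4\nu t)}\varphi(t,x). \tag{6}$$
If $\varphi(t,\cdot)$ had no zeros, Hadamard's theorem would make it the exponential of a polynomial. Periodicity and positivity would then make it constant, forcing $u_0=0$. Thus $\rho(t)<\infty$. Lemma 5 gives $\beta_*\ge\pi c_0\nu$, and Parseval's identity on $\operatorname{Im}z=c_0\nu$ gives $\tau_N\le Ce^{-c\nu N}$.

*Stage two: every exponent below $\beta_*$ is attained.* We need a bound on $u$ that is uniform as $t\to0$. Given $0<\rho<\beta_*/\pi$, choose $y<\beta_*/\pi$, $\theta\in(0,1)$ and $\rho'$ with $\rho<\rho'<\theta y$. For $t>0$, the function $\psi=\sum_k\hat\psi_k(t)\cos k\pi z$ is holomorphic on $|\operatorname{Im}z|<\beta_*/\pi$, and by (6),
$$\operatorname{Re}\psi(t,x+iy)=\sum_k\hat\psi_k(t)\cosh(k\pi y)\cos k\pi x\le C_\nu/t .$$
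Its mean is bounded by (2), so its $L^1(\Omega)$ norm is at most $C_\nu/t$. Hence $|\hat\psi_k(t)|\le C_\nu t^{-1}e^{-k\pi y}$. Since also $|\hat\psi_k(t)|\le C_\nu$, we obtain $|\hat\psi_k(t)|\le C_\nu t^{-\theta}e^{-k\pi\theta y}$.

It follows that $|\varphi|\le\exp(At^{-\theta})$ on $|\operatorname{Im}z|\le\rho'$, with $A$ independent of $t$. Therefore
$$|c_k|\le2\exp\bigl(\lambda_kt+At^{-\theta}-\pi\rho'k\bigr).$$
The choice $t=Tk^{-2/(1+\theta)}$ gives $|c_k|\le e^{-\pi\rho'k+o(k)}$. Thus $\varphi$ is continuous on $[0,T]\times\{|\operatorname{Im}z|<\rho'\}$ and holomorphic in $z$. By Hurwitz's theorem it has no zeros there at $t=0$ either. Compactness bounds $u$ on $[0,T]\times\{|\operatorname{Im}z|\le\rho\}$, so $\tau_N=O(e^{-\pi\rho N})$.

*Stage three: no larger exponent is attained.* Fix $t>0$, and put $a_k=\langle u(t),e_k\rangle$ and $r_t=e^{\pi\rho(t)}$. As a function of $w=e^{i\pi z}$, the solution has finitely many poles $w_1,\dots,w_J$ on $|w|=r_t$, all simple. Multiply it by $\prod_{j\ge2}(w-w_j)$. The $k$th Laurent coefficient of the product on $|w|=1$ is $\gamma w_1^{-k}+o(r_t^{-k})$ with $\gamma\ne0$. For large $k$, it is also a fixed linear combination of $a_k,\dots,a_{k-J+1}$. Taking $k=N+J$ gives
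$$\|u(t)-\Pi_Nu(t)\|\ge c(t)e^{-\pi\rho(t)N}$$
for large $N$, with $c(t)>0$. If $\beta>\beta_*$, the set $\{t:\pi\rho(t)<\beta\}$ is nonempty, and it is relatively open by Hurwitz's theorem. Fatou's lemma gives $e^{\beta N}\tau_N\to\infty$. This proves (a).

*Stage four: the poles stay at the shock scale.* Suppose $\nu_j\to0$ and $\beta_*/\nu_j\to\ell<\infty$. Choose zeros $x_j+2i\nu_j\eta_j$ of $\varphi(t_j,\cdot)$ with $x_j\in\Omega$ and $\eta_j\to\eta=\ell/(2\pi)$. By Lemma 6, $Z_\mu(i\eta)=0$ for some $\mu$ carried by some $M(t,x)$. The values of $u_0$ on this set lie in an interval of length at most $\Delta_T$. If $\eta\Delta_T<\pi$, the numbers $e^{-i\eta u_0(y)}$ lie in an open half-plane bounded by a line through zero, so their average cannot vanish. Hence $\ell\ge2\pi^2/\Delta_T$.

*Stage five: every shock produces a pole.* Let $t<T$ and $\Delta=\Delta(t,x)>0$. Let $y_-<y_+$ be the extreme points of $M(t,x)$, with midpoint $\bar y$.

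First, if $t'>t$, then no set $M(t',x')$ meets $(y_-,y_+)$. Indeed, take $y\in M(t',x')$ and put $x_1=y+t(x'-y)/t'$. By convexity,
$$H_{t',x'}(y')\le H_{t,x_1}(y')+\frac{(x'-x_1)^2}{2(t'-t)},$$
with equality exactly when $y'=y$. Hence $M(t,x_1)=\{y\}$. In particular $x_1\ne x$, and (5) excludes $y\in(y_-,y_+)$.

Fix $t'\in(t,T]$. By continuity and (4), there is $x_\nu$, bounded uniformly in $\nu$ and $t'$, with $\mu_{t',x_\nu}(-\infty,\bar y]=1/2$. Apply Lemma 6 along a sequence realizing $\ell=\limsup_{\nu\to0}\beta_*/\nu$. The limit $\mu'$ is carried by some $M(t',x')$ and gives mass $1/2$ to each of $(-\infty,y_-]$ and $[y_+,\infty)$. By Hurwitz's theorem,
$$\ell\le2\pi|\operatorname{Im}\zeta|\quad\text{for every zero }\zeta\text{ of }Z_{\mu'}. \tag{7}$$

Now let $t'\downarrow t$. Along a subsequence, $x'\to x''$ and $\mu'\to\mu''$, where $\mu''$ is carried by $M(t,x'')$ and still gives mass $1/2$ to each half-line. Property (5) forces $x''=x$, so $\mu''=(\delta_{y_-}+\delta_{y_+})/2$. The function $Z_{\mu''}$ vanishes at $i\pi/\Delta$. Hurwitz's theorem and (7) give $\ell\le2\pi^2/\Delta$. This proves (b).

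*Stage six: the sine datum.* For $u_0=-\sin\pi x$,
$$\operatorname{Im}\log\varphi_0(x+iy)=\frac{\sin\pi x\,\sinh\pi y}{2\pi\nu}.$$
If $\sinh\pi|y|<\pi^2\nu$, then $\operatorname{Re}\varphi_0>0$ on the line $\operatorname{Im}z=y$. Convolution with the heat kernel along that line preserves this inequality. Hence $\beta_*\ge\operatorname{arsinh}(\pi^2\nu)$.

For $1/\pi<t\le1/2$, we have $M(t,0)=\{\pm y\}$, where $y>0$ solves $y=t\sin\pi y$. The jump $2\sin\pi y$ tends to $2$ as $t\uparrow1/2$, and no jump exceeds $\operatorname{osc}u_0=2$. Thus $\Delta_T=\Delta_T^-=2$ for $T\ge1/2$, and (c) follows from (b). ∎

### 4.3. Proof of Theorem 2

We use four classical facts [19]. Here $\mathcal T_J$ denotes the two-periodic trigonometric polynomials of degree at most $J$.

- Favard's inequality: $\operatorname{dist}_\infty(g,\mathcal T_J)\le\frac\pi2(\pi J)^{-p}\|g^{(p)}\|_\infty$.
- Bernstein's inequality: $\|g'\|_\infty\le\pi J\|g\|_\infty$ for $g\in\mathcal T_J$.
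- On a fixed compact interval, polynomials of degree $D$ approximate a Lipschitz function $g$ with error $O(\operatorname{Lip}(g)/D)$.
- They approximate a function analytic near that interval with error $O(e^{-cD})$.

A *circuit* is a layered computation with input $t$. Each gate applies $x$, $x^2$ or $e^x$ to an affine combination of the preceding layer, and the outputs are affine in the last layer. A product costs two square gates. The following emulation is standard; compare [3,5].

**Lemma 7.** A circuit with $G$ gates and $L$ layers is a uniform limit on $[0,T]$ of tanh networks with at most $2G$ hidden neurons in $L$ layers.

*Proof.* Write $\sigma=\tanh$. Locally uniformly in $x$, as $h\to0$ and $b\to\infty$,
$$\frac{\sigma(hx)}h\to x,\qquad\frac{\sigma(1+hx)+\sigma(1-hx)-2\sigma(1)}{h^2\sigma''(1)}\to x^2,\qquad\frac{e^{2b}}2\bigl(1+\sigma(x/2-b)\bigr)\to e^x .$$
Substitute these expressions layer by layer, absorbing their affine parts into the next layer. ∎

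It therefore suffices to construct circuits with error $Ce^{-n}$ for (a) and $C_\nu e^{-n}$ for (b). Increasing $n$ by a constant absorbs the prefactor and the emulation error.

**Proof of (a).**

*Stage one: transfer between grids.* Let $X_J$ be the grid of $4J$ equally spaced points in one period. Let $K_J(x)=\sum_{|k|<J}(1-|k|/J)e^{i\pi kx}\ge0$ be the Fejér kernel. For grid values $g$, define the discrete de la Vallée Poussin mean
$$Q_Jg(x)=\frac1{4J}\sum_{\xi\in X_J}g(\xi)\,(2K_{2J}-K_J)(x-\xi).$$
The grid rule is exact for degrees below $4J$. Hence $Q_J$ maps into $\mathcal T_{2J-1}$, reproduces $\mathcal T_J$, and has norm at most $3$. Consequently,
$$\|Q_Jg-\psi(t)\|_\infty\le3\max_{X_J}|g-\psi(t)|+4\operatorname{dist}_\infty(\psi(t),\mathcal T_J). \tag{8}$$

For $j\ge0$, set
$$\varepsilon_j=e^{-2^j}/6,\qquad\eta_j=\varepsilon_j/20,\qquad J_j=\lceil B2^j/\nu\rceil .$$
Apply Favard's inequality with $p=2^j$, Lemma 5 and (2). For a sufficiently large $B$, independent of $j$ and $\nu$, they give
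$$\operatorname{dist}_\infty(\psi(t),\mathcal T_{J_j})\le\eta_j,\qquad\|\varphi_{\le J_j}/\varphi-1\|_\infty\le\eta_j . \tag{9}$$

*Stage two: Newton's method for the logarithm.* We construct $\psi_j(t,\cdot)\in\mathcal T_{2J_j-1}$ with $\|\psi_j-\psi\|_\infty\le\varepsilon_j$ on $[0,T]\times\Omega$.

By Lemma 5, each $\psi(t,\xi)$ is a $(C/\nu)$-Lipschitz function of $e^{-t}$. It is therefore within $\eta_0$ of a polynomial in $e^{-t}$ of degree at most $C/\nu$. Apply $Q_{J_0}$ to these approximations to obtain $\psi_0$. By (8), its error is at most $7\eta_0<\varepsilon_0$. All its coefficients are linear combinations of the same $O(1/\nu)$ exponential gates.

For $j\ge1$, define
$$\psi_j=Q_{J_j}\bigl(\psi_{j-1}+\varphi_{\le J_j}e^{-\psi_{j-1}}-1\bigr).$$
With $d=\psi_{j-1}-\psi$, the expression in parentheses differs from $\psi$ by
$$(d+e^{-d}-1)+(\varphi_{\le J_j}/\varphi-1)e^{-d}.$$
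Since $|d|\le\varepsilon_{j-1}<1/2$, this has modulus at most $\varepsilon_{j-1}^2+2\eta_j$. Equations (8) and (9) give
$$\|\psi_j-\psi\|_\infty\le3\varepsilon_{j-1}^2+10\eta_j=\varepsilon_j .$$

This step takes two layers and $O(J_j)$ gates. The first layer computes $e^{-\lambda_kt}$ for $k\le J_j$ and $e^{-\psi_{j-1}}$ on $X_{J_j}$. The second forms the products. Identity gates carry $t$ and the grid values of $\psi_{j-1}$, and all remaining operations are linear.

Stop at the first $j$ with $2^j\ge2n$. The total cost is $O(\sum_{i\le j}J_i)=O(n/\nu)$ gates in $O(\log2n)$ layers. Put $v=-2\nu\,\partial_x\psi_j$. Bernstein's inequality, applied to the terms of $\psi-\psi_j=\sum_{i\ge j}(\psi_{i+1}-\psi_i)$, yields
$$\|v-u\|_\infty\le C\nu\sum_{i\ge j}J_{i+1}\varepsilon_i\le C2^je^{-2^j}\le Ce^{-n}. \tag{10}$$

*Stage three: division by $t$.* The function $\chi(t)=(1-e^{-t})/t$ is positive and is analytic in $e^{-t}$ near $[e^{-T},1]$. Choose a polynomial $\tilde\chi$ in $e^{-t}$, of degree $O(n)$, with $|\tilde\chi/\chi-1|\le e^{-n}$. Set
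$$R(t)=\tilde\chi(t)\prod_{i=0}^{3n-1}\bigl(1+e^{-2^it}\bigr),\qquad\text{so that}\qquad tR(t)=\frac{\tilde\chi(t)}{\chi(t)}\bigl(1-e^{-8^nt}\bigr).$$
One layer of exponentials and a binary tree of products compute $R$ with $O(n)$ gates in $O(\log2n)$ layers. Compute $R$ first, and carry it through stage two with one identity gate per layer.

Finally, take $f_k(t)=R(t)\langle v(t)-v(0),e_k\rangle$. These functions vanish for $k\ge2J_j$, so they require $O(n/\nu)$ further products, whatever $N$ is. We have
$$\hat u-\Pi_Nu=\Pi_N\bigl[tR\,(v(t)-v(0))-(u(t)-u_0)\bigr].$$
By (10) and Lemma 5, its norm is at most $Ce^{-n}+C\sqrt t\,e^{-8^nt}\le Ce^{-n}$. ∎

**Proof of (b).** Let $A=2\max\varphi_0$ and $K=\lceil C_\nu n\rceil$. For a large enough constant, $\varphi_{\le K}$ lies between $\frac12\min\varphi_0$ and $A$. By (2) and the geometric series,
$$v=-\frac{2\nu}A\,\partial_x\varphi_{\le K}\sum_{j<K}\Bigl(1-\frac{\varphi_{\le K}}A\Bigr)^j$$
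then satisfies $\|v-u\|_\infty\le e^{-n}$. Expanding the products gives a finite sum $v=\sum_\lambda\alpha_\lambda(x)e^{-\lambda t}$ with $0\le\lambda\le K\lambda_K$. Since $\sum_k(1+k)|c_k|<\infty$, we have $\sum_\lambda\|\alpha_\lambda\|_\infty\le e^{C_\nu n}$. Moreover,
$$\frac{v(t)-v(0)}t=-\sum_\lambda\alpha_\lambda\int_0^\lambda e^{-st}\,ds. \tag{11}$$

Cover $[0,K\lambda_K]$ by $[0,1]$ and $O_\nu(\log2n)$ dyadic intervals $[a,2a]$. On each interval, interpolate $s\mapsto e^{-st}$ at $p$ Chebyshev nodes. The error on $[a,2a]$ is at most
$$2\cdot4^{-p}\,\frac{(at)^pe^{-at}}{p!}\le2\cdot4^{-p},$$
and on $[0,1]$ it is at most $2\cdot4^{-p}e^T$. For a suitable $p=O_\nu(n)$, substitution in (11) causes an error of at most $e^{-n}$. The result is a combination of $O_\nu(n\log2n)$ exponentials in $t$ whose exponents do not depend on $x$. Its sine coefficients define a one-layer circuit $f$ with error $C_\nu e^{-n}$. ∎

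### 4.4. Proof of Theorem 3

Define the mean-square width
$$d_m=\inf_{\dim V\le m}\Bigl(\int_0^T\operatorname{dist}(u(t),V)^2\,dt\Bigr)^{1/2},\qquad V\subset L^2(\Omega).$$
If the last hidden layer has $m$ neurons, all the functions $\hat u(t)$ lie in one space of dimension at most $m+2$. Hence $\|\hat u-u\|_T\ge d_{m+2}$.

We bound $d_m$ by duality. Suppose that $\Lambda_P$ is a complex linear functional depending linearly on a polynomial $P$ of degree at most $m$. Given $V$, some $P$ with $\max_{|w|=1}|P(w)|=1$ has $\Lambda_P|_V=0$. Therefore, for any interval $I\subset[0,T]$,
$$d_m\ge\inf_P\frac{\|\Lambda_Pu(\cdot)\|_{L^2(I)}}{\|\Lambda_P\|}, \tag{12}$$
where the infimum is over polynomials with this normalization. Below, $P$ is always so normalized.

**Proof of (a).** All constants in this proof may depend on $\nu$.

*Stage one: one pole moves.* Among all zeros of $\varphi(t,\cdot)$ with $0<t<T$, choose one of least multiplicity $k_0$, say $z_1$ at time $t_0$. By conjugation we may assume $\operatorname{Im}z_1>0$. For $t$ near $t_0$, the $k_0$ zeros near $z_1$ must coincide, by minimality. Their position $z(t)$ is real-analytic, being $(2\pi ik_0)^{-1}\oint z\varphi_z/\varphi\,dz$. It is not constant. Otherwise the analytic function $t\mapsto\varphi(t,z_1)$ would vanish for all $t>0$, whereas its limit at infinity is the positive mean of $\varphi_0$.

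*Stage two: a weight isolates it.* Choose $Y>\operatorname{Im}z_1$ so that $\varphi(t_0,\cdot)$ has no zero on $\operatorname{Im}z=Y$. Let $z_2,\dots,z_J$ be its other zeros in $0<\operatorname{Im}z<Y$, modulo the period. Put
$$g(z)=\gamma e^{i\pi lz}\prod_{j\ge2}(e^{i\pi z}-e^{i\pi z_j}),$$
with $\gamma$ chosen so that $|g(z_1)|=3$. For a large integer $l$, we have $|g|\le1$ on $\operatorname{Im}z=Y$. Surround $z_2,\dots,z_J$ by small circles on which $|g|\le1$.

Choose a compact interval $I$ close to $t_0$ on which the following hold. All poles in the strip other than $z(t)$ lie inside the circles, modulo the period. The solution is bounded on the circles and on $\operatorname{Im}z=Y$. Also $|g(z(t))|\ge2$, and $w(t)=e^{i\pi z(t)}$ satisfies $|w(t)-w(t')|\ge c|t-t'|$.

For an integer $\kappa\ge1$, define $\Lambda_Pv=\int_\Omega v(x)g(x)^\kappa P(e^{i\pi x})\,dx$. Then $\|\Lambda_P\|\le C^\kappa$. The residue theorem gives, uniformly in $\kappa$, $m$ and $P$,
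$$\Lambda_Pu(t)=-4\pi i\nu k_0\,g(z(t))^\kappa P(w(t))+O(1).$$

*Stage three: the polynomial cannot be too small.* Interpolate $P$ at the values of $w(t)$ at $m+1$ times spaced by $|I|/(m+1)$. On the unit circle, the $j$th Lagrange polynomial has modulus at most
$$\frac{2^m(m+1)^m}{(c|I|)^m\,j!\,(m-j)!}\le C^{m+1}.$$
Averaging over translations of these times gives $\|P\circ w\|_{L^2(I)}\ge e^{-C(m+1)}$. Taking $\kappa$ to be a large fixed multiple of $m+1$ makes $\|\Lambda_Pu\|_{L^2(I)}\ge1$. By (12), $d_m\ge e^{-C(m+1)}$. ∎

For (b), we need to follow the pole uniformly in $\nu$. With $(t_0,x_0)$ as in the definition of a moving shock, write
$$u_\pm=u_0(y_\pm),\qquad\Delta=u_--u_+>0,\qquad s=\frac{u_-+u_+}2\ne0,\qquad h=\frac{2\pi\nu}\Delta .$$

**Lemma 8 (The pole of a moving shock).** There are $\delta\in(0,1)$, $\nu_1>0$ and an interval $I\subset(0,T]$ with the following properties for all $\nu\le\nu_1$ and $t\in I$. The function $u(t,\cdot)$ has exactly one pole $z(t)$ in
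$$D=\{|\operatorname{Re}z-x_0|\le\delta,\ 0\le\operatorname{Im}z\le2h\},$$
its residue is $-2\nu$, and $|u|\le C$ on $\partial D$. Moreover,
$$|\operatorname{Re}z(t)-x_0|\le\delta/10,\qquad0<\operatorname{Im}z(t)\le1.1h,\qquad|z'(t)-s|\le|s|/2 .$$

*Proof.* Let $\bar y=(y_-+y_+)/2$ and $\omega=\mu_{t,x}(-\infty,\bar y]$, and fix a small $\eta>0$. Lemma 6 and a subsequence argument give $\delta\in(0,1)$ such that, when $|t-t_0|$, $|x-x_0|$ and $\nu$ are at most $\delta$,
$$Z_{t,x}(\zeta)=\omega e^{-\zeta u_-}+(1-\omega)e^{-\zeta u_+}+O(\eta)\qquad(|\zeta|\le2\pi/\Delta), \tag{13}$$
together with two derivatives in $\zeta$. By (5) and Lemma 6 again, we can choose a short interval $I$ ending at $t_0$ and a small $\nu_1$ so that $\omega\ge1-\eta$ on $[x_0-\delta,x_0-\delta/10]$ and $\omega\le\eta$ on $[x_0+\delta/10,x_0+\delta]$.

Points of $D$ have the form $x+2i\nu\theta$ with $0\le\theta\le2\pi/\Delta$, and there $\varphi$ is a positive multiple of $Z_{t,x}(i\theta)$. On the bottom side, $Z=1$. On the right and left sides, $Z=e^{-i\theta u_+}+O(\eta)$ and $Z=e^{-i\theta u_-}+O(\eta)$. On the top side, the two exponentials in (13) coincide, so $Z=e^{-2\pi iu_+/\Delta}+O(\eta)$.

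Thus $|Z|\ge1/2$ and $|u|=|Z'/Z|\le C$ on $\partial D$. The argument of $\varphi$ changes around $\partial D$ by $2\pi(u_--u_+)/\Delta+O(\eta)=2\pi+O(\eta)$. Hence $D$ contains exactly one zero, and it is simple.

At this zero, (13) forces $\omega=1/2+O(\eta)$ and $\theta=\pi/\Delta+O(\eta)$. This gives the bounds on its position. Implicit differentiation, the heat equation and (13) give
$$z'(t)=-\frac{\nu\varphi_{zz}}{\varphi_z}=-\frac{Z''}{2Z'}=s+O(\eta).$$
Choosing $\eta$ small enough completes the proof. ∎

**Proof of (b).** Put $L=4\pi/(|s||I|)$, $X=Lh(m+1)$ and $w(t)=e^{iLz(t)}$.

*Stage one: the pole sweeps out a near-circle.* By Lemma 8, the argument of $w(t)$ is monotone, has bounded derivative, and covers a full turn. Its modulus lies in $[e^{-a},1]$, where $a=2Lh$.

Choose $m+1$ points $w_j$ on this turn with equally spaced arguments $\vartheta_j$. For $|w|=1$ and $j\neq k$, the law of cosines gives
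$$|w_j-w_k|\ge e^{-a}|e^{i\vartheta_j}-e^{i\vartheta_k}|,\qquad|w-w_k|\le|w-e^{a+i\vartheta_k}| .$$
The product formulas for roots of unity now yield
$$\prod_{k\ne j}|w_j-w_k|\ge(m+1)e^{-am},\qquad\prod_{k\ne j}|w-w_k|\le\frac{1+e^{a(m+1)}}{e^a-1}.$$
Lagrange interpolation therefore gives
$$1\le\frac{2e^{4X}}a\cdot\frac1{m+1}\sum_j|P(w_j)| .$$
Average over rotations of the arguments and apply the Cauchy–Schwarz inequality. Since $a$ is a fixed multiple of $\nu$,
$$\|P\circ w\|_{L^2(I)}\ge c\nu e^{-4X}. \tag{14}$$

*Stage two: a Gaussian window extracts the residue.* Set $\kappa=10L(m+1)$, so that $\kappa h=10X$. With $v$ extended periodically, define
$$g(z)=\exp\Bigl(i\kappa z-\frac{2\kappa h}{\delta^2}(z-x_0)^2\Bigr),\qquad\Lambda_Pv=\int_{x_0-\delta}^{x_0+\delta}v(x)g(x)P(e^{iLx})\,dx .$$
Then $\|\Lambda_P\|\le\sqrt2$. Decrease $\nu_1$ so that $8h^2/\delta^2\le1/10$. The formula
$$\log|g(x+iy)|=-\kappa y-\frac{2\kappa h}{\delta^2}\bigl((x-x_0)^2-y^2\bigr)$$
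shows that $|g|\le e^{-19X}$ on the top and vertical sides of $D$, whereas $|g(z(t))|\ge e^{-12X}$. Since $|P(e^{iLz})|\le1$ in the upper half-plane, the residue theorem gives
$$\Lambda_Pu(t)=-4\pi i\nu\,g(z(t))P(w(t))+O(e^{-19X}).$$

*The conclusion.* Combining this with (12) and (14),
$$d_m\ge c\nu^2e^{-16X}-Ce^{-19X}.$$
After decreasing $\nu_1$ once more, we obtain $d_m\ge e^{-17X}$ whenever $X\ge3\log(1/\nu)$. The widths are nonincreasing and $X$ is a fixed multiple of $\nu(m+1)$. Hence $d_m\ge\nu^Ce^{-C\nu m}$ for every $m$. Replacing $m$ by $m+2$ proves the theorem. ∎
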